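# A Sampling Theorem for Nonlinear Dynamical Systems with Unbounded Koopman Generators

Claude

*Autonomous unpublished manuscript*

**Abstract—** The sampling theorem of Zeng, Yue, Mauroy, Gonçalves and Yuan requires an invariant subspace on which the Koopman generator is bounded, and the unbounded case was left open. This paper treats that case. Two $C^1$ systems are compared on a common Banach space of locally integrable observables whose gradients detect every direction, and on which both Koopman semigroups are strongly continuous. There are three results. 1) Suppose the trajectories are bounded, or both vector fields are globally Lipschitz and the coordinates are observables. Then the generators need no boundedness or resolvent condition, and only the spectrum with real part at least the lowest Lyapunov exponent matters. If this part lies in $|\mathrm{Im}\,z|\le\Omega$ for both systems, every sampling period $T<\pi/\Omega$ distinguishes them. The constant and the cutoff are optimal. 2) For arbitrary trajectories, the bound holds with the whole spectrum if the resolvents grow at most exponentially outside the strip. It can fail under any faster growth. 3) For a smooth system on a convex trapping region attracted to an exponentially stable equilibrium, we obtain the exact critical period among all sufficiently smooth candidates whose linearization oscillates no faster.

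**Index Terms—** System identification, system aliasing, Koopman operator, unbounded generator, Lyapunov exponent.

## I. Introduction

Models of physical processes are usually differential equations, whereas experiments record the state only at separated instants. Two continuous-time (CT) systems may therefore produce identical records from every initial state. No algorithm can resolve this *system aliasing*, so it has to be excluded by the choice of the sampling period.

Zeng et al. [1] showed that aliasing is excluded when $T<\pi/\max|\mathrm{Im}\,\sigma(L)|$. Here $L$ is the Koopman generator on a suitable invariant subspace, and the candidate models act on the same subspace with no larger frequencies. They assume that $L$ is bounded and leave the unbounded case open [1, Assumption 1 and Remark 5]. The assumption matters because such a subspace is tied to the unknown system. On spaces that can be chosen in advance, such as $C^r$, the generator is unbounded and its spectrum usually fits in no horizontal strip.

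Our aim is to remove this assumption. The operator logarithm used in [1] is no longer available, since the spectrum of an unbounded generator need not determine that of its semigroup [2, Ch. IV]. Indeed, two different systems can share a sampled flow while both generators have empty spectrum (Proposition 2). We show that the spectral criterion nevertheless holds when trajectories are bounded, and for Lipschitz systems whose coordinates are observables. In these cases all spectrum to the left of the lowest Lyapunov exponent can also be discarded (Theorem 1).

Aliasing of linear systems was studied in [3]. The approach of [1] was extended to signal reconstruction in [4], again with a bounded generator, and its effect on eigenfunction learning is examined in [5]. For bounded operators, the role of spectral points congruent modulo $2\pi i$ goes back to Hille [6]. At an equilibrium, Zhang [7] proved that a map has a unique formal embedding flow with a given linear part if there are no *weak resonances*; see also Ribón [8]. Our proofs use three classical ideas: averaging over one period, as in Sternberg [9]; gluing two resolvents along an intertwining operator, as in the Sylvester–Rosenblum theorem [10]; and Tauberian smoothing in the manner of Ingham [11] (see [12] for related growth bounds). The new step is a differential inequality for the discrepancy between two aliased flows (Lemma 2), which takes the place of resolvent estimates.

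Section II formulates the problem, and Section III develops the operator framework. Sections IV and V prove the two sampling theorems. Section VI computes the exact critical period for stable equilibria. Examples and conclusions follow in Sections VII and VIII.

### A. Notations

The Jacobian is denoted by $D$ and the spectrum by $\sigma(\cdot)$. We write $[f,v]=Dv\,f-Df\,v$, and $k\cdot\lambda=\sum_jk_j\lambda_j$ for $k\in\mathbb N_0^n$. The sampling period is $T$ and the sampling frequency is $\omega=2\pi/T$.

## II. Problem Formulation

### A. A motivating example

Fix an integer $q\ge3$. On the unit ball of $\mathbb C\times\mathbb R$, consider the two systems
$$\dot\zeta=(-1+i)\zeta,\qquad \dot x_3=-qx_3+\varepsilon\,\mathrm{Re}\,\zeta^q,\qquad\varepsilon\in\{0,1\}.\tag{1}$$
Each has the Koopman eigenfunctions $\zeta$, $\bar\zeta$ and $x_3-\frac{\varepsilon}{q}\mathrm{Im}\,\zeta^q$, with independent gradients and eigenvalues $-1\pm i$, $-q$. Theorem 1 of [1] gives both systems the critical period $\pi$. However,
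$$x_3(t)=e^{-qt}\Big(x_3(0)+\varepsilon\,\mathrm{Re}\Big[\zeta(0)^q\int_0^te^{iqs}ds\Big]\Big),$$
so their samples already coincide at $T=2\pi/q$.

This pair escapes [1] because the two eigenspaces differ. To compare a system with all smooth candidates, one needs a space that is invariant for all of them. On such a space the generator is unbounded, as the eigenfunctions $\zeta^j$, $j\ge1$, show.

### B. Definitions

Let $\mathcal M\subset\mathbb R^n$ be open. A *system* is a $C^1$ vector field $f$ such that the solutions of $\dot x=f(x)$ exist in $\mathcal M$ for all $t\ge0$. Its flow is $S^t$. Objects belonging to a second system $\hat f$ carry a hat.

**Definition 1 (System alias).** A system $\hat f\ne f$ is an alias of $f$ at period $T$ if $\hat S^T=S^T$.

**Definition 2 (Critical sampling period).** Given a set of candidates, called the aliasing space, $T_\gamma$ is the infimum of the periods at which this set contains an alias of $f$. If there is no such period, $T_\gamma=\infty$.

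When $\hat S^T=S^T$, we denote this map by $\Phi$ and put $h=\hat f-f$. Since $\Phi$ commutes with both flows,
$$D\Phi(x)\,h(x)=h(\Phi(x)).\tag{2}$$

## III. Analysis of System Aliasing with Unbounded Generators

### A. Spaces of observables

**Definition 3 (Valid observable space).** An observable space of $f$ is a complex Banach space $\mathcal F$, continuously embedded in $L^1_{\rm loc}(\mathcal M)$, on which $U^t\phi=\phi\circ S^t$ is a strongly continuous semigroup. Its generator is $L$. The space is *valid* if, for every $x\in\mathcal M$ and nonzero $v\in\mathbb R^n$, some $C^1$ function $\phi\in\mathcal F$ satisfies $D\phi(x)v\ne0$.

Validity follows from the independent-gradient condition of [1]. Finite-dimensional eigenspaces, subspaces of $L^p$ and spaces of $C^r$ functions are all allowed.

In Sections III–V, $\mathcal F$ is a valid observable space of $f$, and $\hat{\mathcal F}\supset\mathcal F$ is an observable space of $\hat f$ with generator $\hat L$. The inclusion is continuous by the closed graph theorem. The setting of [1] is $\hat{\mathcal F}=\mathcal F$.

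### B. Dominant spectrum of the Koopman generator

The lowest Lyapunov exponent of $f$, which may be $-\infty$, is
$$\chi=\inf_{x\in\mathcal M,\ v\ne0}\ \limsup_{t\to\infty}\frac1t\log|DS^t(x)v|.\tag{3}$$

**Definition 4 (Dominant spectrum and bandwidth).** The dominant spectrum and the bandwidth of $L$ are
$$\sigma_d(L)=\{\lambda\in\sigma(L):\mathrm{Re}\,\lambda\ge\chi\},\qquad\beta(L)=\sup_{\lambda\in\sigma_d(L)}|\mathrm{Im}\,\lambda|,$$
with $\sup\emptyset=0$.

### C. Harmonics of an alias

Suppose $\hat S^T=S^T$. For $s\ge0$ and $0\le t\le T$, put
$$\Gamma_x(s,t)=S^t\big(\hat S^{s+T-t}(x)\big).$$
The curve $\Gamma_x(s,\cdot)$ is a closed loop, and
$$\partial_t\Gamma_x=-(DS^t\,h)\big(\hat S^{s+T-t}(x)\big),\qquad\partial_s\Gamma_x+\partial_t\Gamma_x=f(\Gamma_x).\tag{4}$$
For a continuous $\phi\in\mathcal F$, or a vector of such functions, define the harmonics
$$a_m(s,x)=\frac1T\int_0^Te^{-im\omega t}\,\phi(\Gamma_x(s,t))\,dt,\qquad m\in\mathbb Z.\tag{5}$$
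Then $a_m(s,\cdot)=\hat U^sW_m\phi$, where the bounded operator $W_m:\mathcal F\to\hat{\mathcal F}$ is the strong integral
$$W_m=\frac1T\int_0^Te^{-im\omega t}\,\hat U^{T-t}U^t\,dt.$$

**Lemma 1 (Continuation of the harmonics).** The two expressions
$$R_m(z)=(z-\hat L)^{-1}W_m,\qquad R_m(z)=W_m(z+im\omega-L)^{-1}\tag{6}$$
define one holomorphic function outside the closed set
$$Z_m=\sigma(\hat L)\cap\big(\sigma(L)-im\omega\big).$$
For large $\mathrm{Re}\,z$, $R_m(z)\phi$ is the Laplace transform of $s\mapsto\hat U^sW_m\phi$.

*Proof.* For $0\le s\le T$,
$$W_mU^s=\frac{e^{im\omega s}}T\int_s^{T+s}e^{-im\omega t}\,\hat U^{T+s-t}U^t\,dt.$$
Since $U^T=\hat U^T$ on $\mathcal F$, the integral over $[T,T+s]$ equals the integral over $[0,s]$. Hence $W_mU^s=e^{im\omega s}\hat U^sW_m$. Differentiation at $s=0$ shows that $W_m$ maps the domain of $L$ into that of $\hat L$, and that
$$(z-\hat L)W_m=W_m(z+im\omega-L)$$
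on the domain of $L$. The expressions in (6) therefore agree wherever both exist. The last claim is the Laplace formula for the resolvent of $\hat L$. ∎

## IV. Sampling Theorem for Systems with Bounded Trajectories or Lipschitz Fields

**Assumption 1.** One of the following holds.

- **(A)** Every forward trajectory of $f$ is bounded, meaning that it has compact closure in $\mathcal M$.
- **(B)** $\mathcal M=\mathbb R^n$, the Jacobians $Df$ and $D\hat f$ are bounded, and $\mathcal F$ contains the coordinate functions.

Let $\hat S^T=S^T$. Under (A), the trajectories of $\hat f$ are also bounded, because $\hat S^{jT+u}=\hat S^u\circ\Phi^j$. In both cases the Jacobians are bounded along trajectories, so the upper limit in (3) can be taken along $t=jT$. Thus $\chi$ is determined by $\Phi$ and is the same for $f$ and $\hat f$.

### A. Properties of the harmonics

We use a set $Q\subset\mathcal M$ and a finite vector $\phi$ of $C^1$ functions in $\mathcal F$ with two properties:

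- **(P1)** $Df$ and $D\hat f$ are bounded on $Q$, and $f$, $\phi$ and $\psi=D\phi\,f$ are Lipschitz on $Q$.
- **(P2)** For some $c>0$, every continuous curve $\gamma$ in $Q$ satisfies $\operatorname{diam}\phi(\gamma)\ge c\operatorname{diam}\gamma$.

Under (B), take $Q=\mathbb R^n$ and $\phi(x)=x$.

Under (A), such a $\phi$ exists for every compact $Q$. Validity and compactness give a finite vector $\phi^0$ whose Jacobian is injective on $\mathbb R^n$ at every point of $Q$. The same holds for $\phi=\epsilon^{-1}\int_0^\epsilon U^t\phi^0dt$ when $\epsilon$ is small. Moreover, $\psi=(U^\epsilon\phi^0-\phi^0)/\epsilon$ is $C^1$, which gives (P1). By compactness there are $c_0,\delta>0$ with $|\phi(\xi)-\phi(\xi')|\ge c_0|\xi-\xi'|$ for points of $Q$ at distance at most $\delta$. A curve $\gamma$ contains two points at distance $\min\{\delta,\operatorname{diam}\gamma\}$, and $\operatorname{diam}\gamma\le\operatorname{diam}Q$. This gives (P2).

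**Lemma 2 (Differential inequality).** Let $\hat S^T=S^T$ and let (P1), (P2) hold. Suppose $h(x)\ne0$ and $S^t(\hat S^s(x))\in Q$ for all $s\ge0$ and $0\le t\le T$. Then there are positive integers $m_0$ and $C$ such that $a=(a_m)_{0<|m|\le m_0}$ satisfies
$$a(0,x)\ne0,\qquad|\partial_sa(s,x)|\le C|a(s,x)|\ \ (s\ge0),\qquad\limsup_{s\to\infty}\frac{\log|a(s,x)|}s\ge\chi.\tag{7}$$

*Proof.* The constants implied by $\lesssim$ and $\asymp$ may depend on $x$, but not on $s$. Put
$$y(s)=\hat S^s(x),\qquad Y(s)=D\hat S^s(x),\qquad p(s)=Y(s)^{-1}h(y(s)).$$
By (2) and $Y(s+T)=D\Phi(y(s))Y(s)$, the continuous function $p$ is $T$-periodic. Let $V$ be the span of its values, which contains $p(0)=h(x)\neq0$. Define
$$\kappa(s)=\|Y(s)|_V\|>0,\qquad d(s)=\operatorname{diam}\Gamma_x(s,\cdot).$$

*Step 1: the loop has speed $\lesssim\kappa(s)$.* For $0\le u\le T$, let $Z(u)=Y(s)Y(s+u)^{-1}$. It solves $Z'=-Z\,D\hat f(y(s+u))$ with $Z(0)=I$. Hence $Z$, $Z^{-1}$ and $Z'$ are bounded uniformly in $s$. Also
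$$Z(u)\,h(y(s+u))=Y(s)\,p(s+u).\tag{8}$$
Thus $|h(y(s+u))|\lesssim\kappa(s)$. By (4), $|\partial_t\Gamma_x|\lesssim\kappa(s)$, and so $d(s)\lesssim\kappa(s)$.

*Step 2: the loop has diameter $\gtrsim\kappa(s)$.* Put $e(u)=y(s+u)-S^u(y(s))$. The map $S^{T-u}$ sends the two points in this difference to $\Gamma_x(s,T-u)$ and $\Gamma_x(s,T)$, along trajectories in $Q$. Gronwall's inequality, applied backward in time, gives $|e(u)|\lesssim d(s)$. Furthermore,
$$e'(u)=h(y(s+u))+\eta(u),\qquad\eta(u)=f(y(s+u))-f(S^u(y(s))),$$
and $|\eta|\lesssim d(s)$. Multiply by $Z$, use (8), and integrate by parts:
$$Y(s)\int_{s+u_1}^{s+u_2}p=\big[Ze\big]_{u_1}^{u_2}-\int_{u_1}^{u_2}(Z'e+Z\eta)\,du,\qquad0\le u_1\le u_2\le T.$$
The right side has norm $\lesssim d(s)$.

By periodicity, each vector $\int_0^\tau p$ with $0\le\tau\le T$ is a sum of integrals of $p$ over at most two subintervals of $[s,s+T]$. These vectors span $V$, as differentiation in $\tau$ shows. Fixing a basis of $V$ among them gives $\kappa(s)\lesssim d(s)$.

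*Step 3: finitely many harmonics suffice.* By Step 1 and Parseval's identity, $\sum_mm^2|a_m|^2\lesssim\kappa(s)^2$. The Cauchy–Schwarz inequality gives
$$\sum_{|m|>m_0}|a_m|\lesssim m_0^{-1/2}\kappa(s),$$
with a constant independent of $m_0$. By (P2) and Step 2,
$$2\sum_{m\ne0}|a_m|\ge\operatorname{diam}\phi(\Gamma_x(s,\cdot))\gtrsim\kappa(s).$$
Hence $|a(s,x)|\asymp\kappa(s)$ for a sufficiently large $m_0$ independent of $s$. Since $\kappa(jT)\ge|DS^{jT}(x)h(x)|/|h(x)|$, the first and third claims in (7) follow.

*Step 4: the derivative.* The second identity in (4) and integration by parts around the loop give
$$\partial_sa_m=-im\omega\,a_m+\frac1T\int_0^Te^{-im\omega t}\,\psi(\Gamma_x(s,t))\,dt.$$
For $m\ne0$, subtracting $\psi(\Gamma_x(s,0))$ from $\psi$ does not change the integral. Its norm is therefore $\lesssim d(s)\lesssim|a(s,x)|$. This proves the second claim. ∎

### B. Singularities of the Laplace transform

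A function that oscillates faster and faster, such as $e^{is^2}$, can have an entire Laplace transform without decaying. The inequality in (7) excludes this behavior.

**Lemma 3 (Singularity at the growth rate).** Let $X$ be a complex Banach space. Let $A\in C^1([0,\infty),X)$ satisfy $A(0)\ne0$ and $\|A'\|\le C\|A\|$. Then
$$\alpha=\limsup_{s\to\infty}s^{-1}\log\|A(s)\|$$
is finite, and the Laplace transform $\tilde A$ has no holomorphic extension to a neighborhood of $\{\mathrm{Re}\,z\ge\alpha\}$.

*Proof.* Gronwall's inequality gives $|\alpha|\le C$. Replacing $A$ by $e^{-\alpha s}A$ and enlarging $C$, we may assume $\alpha=0$. Suppose the extension exists.

Choose a Schwartz function $\vartheta$ with integral one and compactly supported Fourier transform. After a dilation, $\int|s\vartheta(s)|ds\le1/(4C+4)$. For $0<\epsilon\le1$ and $j\ge0$, put
$$A_j(s)=\frac{s^j}{j!}e^{-\epsilon s}A(s)\ \ (s\ge0),\qquad A_j(s)=0\ \ (s<0),\qquad c_j=\sup_s\|A_j(s)\|<\infty.$$
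For $j\ge1$, $A_j$ is Lipschitz on $\mathbb R$ with constant at most $c_{j-1}+(C+1)c_j$. Hence
$$\|A_j-\vartheta*A_j\|_\infty\le(c_{j-1}+c_j)/4.$$

The Fourier transform of $A_j$ is $(-1)^j\tilde A^{(j)}(\epsilon+i\xi)/j!$. Apply Cauchy's estimates for $0\le\epsilon\le1$ and $\xi$ in the support of the Fourier transform of $\vartheta$. Fourier inversion then gives $\|\vartheta*A_j\|_\infty\le K^j$ for $j\ge1$, with $K\ge1$ independent of $\epsilon$ and $j$. Therefore
$$c_j\le\tfrac43K^j+\tfrac13c_{j-1},\qquad j\ge1.$$

Since $c_0\le\max_{[0,1]}\|A\|+c_1$, the case $j=1$ bounds $c_0$ independently of $\epsilon$. Induction gives $c_j\le C'K^j$, with $C'$ independent of $\epsilon$. Let $\epsilon\to0$, multiply by $(2K)^{-j}$, and sum over $j$. We obtain $e^{s/(2K)}\|A(s)\|\le2C'$, which contradicts $\alpha=0$. ∎

### C. Main theorems

**Proposition 1 (Aliasing forces a spectral collision).** Under Assumption 1, let $\hat f$ be an alias of $f$ at period $T$. Then there are $\lambda\in\sigma_d(L)$ and an integer $m\ne0$ such that $\lambda-im\omega\in\sigma_d(\hat L)$.

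*Proof.* The open set $\{h\ne0\}$ has positive measure. Under (A), exhaust $\mathcal M$ by a sequence of compact sets. For one of them, $Q$, the hypotheses of Lemma 2 hold on a Borel set of points $x$ of positive measure. Under (B), take $Q=\mathbb R^n$. Fix the corresponding $\phi$.

For each pair of integers $(m_0,C)$, condition (7) defines a Borel set, because $a$ and $\partial_sa$ are jointly continuous. By Lemma 2, there is a compact set $B$ of positive measure on which (7) holds with a single pair. Put
$$A(s)=a(s,\cdot)|_B,$$
regarded as an element of vector-valued $L^1(B)$. Then $A$ satisfies the hypotheses of Lemma 3.

Its growth rate satisfies $\alpha\ge\chi$. Otherwise, choose $\alpha<\alpha'<\chi$. By Fubini's theorem, $e^{-\alpha's}a(s,x)$ is integrable in $s$ for some $x\in B$. By (7) its derivative is also integrable, so it is bounded. This contradicts the last claim in (7).

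Now suppose that no $Z_m$ with $m\neq0$ meets $\{\mathrm{Re}\,z\ge\chi\}$. By Lemma 1, the finite vector
$$\big(R_m(z)\phi|_B\big)_{0<|m|\le m_0}$$
extends $\tilde A$ holomorphically to a neighborhood of $\{\mathrm{Re}\,z\ge\alpha\}$. This contradicts Lemma 3. Hence some $z\in Z_m$ with $m\ne0$ has $\mathrm{Re}\,z\ge\chi$, and we take $\lambda=z+im\omega$. ∎

**Theorem 1 (Sampling theorem for unbounded generators).** Let $\mathcal F$ be a valid observable space of $f$, let $\hat{\mathcal F}\supset\mathcal F$ be an observable space of $\hat f$, and let Assumption 1 hold. If $\hat S^T=S^T$ and
$$\omega>\beta(L)+\beta(\hat L),$$
then $\hat f=f$. In particular, for the aliasing space of all such candidates with $\beta(\hat L)\le\beta(L)$,
$$\boxed{\,T_\gamma\ \ge\ \frac{\pi}{\sup\{|\mathrm{Im}\,\lambda|:\lambda\in\sigma(L),\ \mathrm{Re}\,\lambda\ge\chi\}}\,}$$
For $\Omega>0$, the period $T$ distinguishes all such pairs of systems with bandwidths at most $\Omega$ if and only if $T<\pi/\Omega$.

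*Proof. Sufficiency.* If $\hat f\ne f$, Proposition 1 gives $\omega\le|m|\omega\le\beta(L)+\beta(\hat L)$.

*Necessity.* The systems $\dot\zeta=(-1\pm i\pi/T)\zeta$ have the same sampled flow. Both have bandwidth $\pi/T$ on $\mathrm{span}\{\zeta,\bar\zeta\}$, and this is at most $\Omega$ when $T\ge\pi/\Omega$. ∎

**Remark 1 (The cutoff is optimal).** In the last example, the whole spectrum lies on the line $\mathrm{Re}\,\lambda=\chi=-1$. The theorem would therefore fail if Definition 4 used $\mathrm{Re}\,\lambda>\chi$.

**Remark 2 (Necessity concerns the class).** An individual system may tolerate slower sampling, even with a bounded generator. Take $\dot\rho=0$, $\dot\theta=\rho$ on an annulus $\rho_1<\rho<\rho_2$, with $\mathcal F=\{p(\rho)e^{i\theta}:p\in L^2\}$ as in [1, Remark 5]. For an alias, (2) reads
$$h^\rho\circ\Phi=h^\rho,\qquad h^\theta\circ\Phi=h^\theta+Th^\rho.$$
Boundedness on each circle forces $h^\rho=0$. The circles on which $\Phi$ is an irrational rotation are dense, so $h^\theta$ is independent of $\theta$. The aliases are therefore exactly $\dot\rho=0$, $\dot\theta=\rho+m\omega$ with $m\ne0$. Among candidates of bandwidth at most $\rho_2$, this gives $T_\gamma=2\pi/(\rho_1+\rho_2)>\pi/\rho_2$. Thus the boxed inequality is not always an equality.

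## V. Sampling Theorem for Systems with Arbitrary Trajectories

Without Assumption 1, the location of the spectrum is not enough. This section determines how fast the resolvents may grow.

### A. Main theorem

**Theorem 2 (Resolvents of exponential growth).** Let $\mathcal F$ be a valid observable space of $f$, and let $\hat{\mathcal F}\supset\mathcal F$ be an observable space of $\hat f$. Suppose that, for some $b,\hat b,C,\tau>0$, the resolvents exist and satisfy
$$\|(z-L)^{-1}\|\le Ce^{\tau|z|}\ \ (|\mathrm{Im}\,z|\ge b),\qquad\|(z-\hat L)^{-1}\|\le Ce^{\tau|z|}\ \ (|\mathrm{Im}\,z|\ge\hat b).$$
If $\hat S^T=S^T$ and $\omega\ge b+\hat b$, then $\hat f=f$.

*Proof.* Fix $m\ne0$. Every $z$ satisfies $|\mathrm{Im}\,z|\ge\hat b$ or $|\mathrm{Im}\,z+m\omega|\ge b$. By (6), $R_m$ is entire and $\|R_m(z)\|\le C_me^{\tau|z|}$.

We use the Paley–Wiener theorem [13, Thm. 19.3]: if the Fourier transform of an $L^2$ function extends to an entire function that is $O(e^{\tau|z|})$, then the function vanishes outside $[-\tau,\tau]$. Apply it to $e^{-cs}\ell(\hat U^sW_m\phi)$ on $s\ge0$, where $\ell\in\hat{\mathcal F}^*$ and $c$ is large. It gives $\hat U^sW_m=0$ for all $s>\tau$ and $m\ne0$.

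By (5), every $C^1$ function in $\mathcal F$ is then constant on every loop $\Gamma_x(s,\cdot)$ with $s>\tau$. Validity gives $\partial_t\Gamma_x=0$. By (4), $h(\Phi^j(x))=0$ for large $j$, and (2) gives $h(x)=0$. ∎

A bounded generator satisfies the hypothesis for every $b>\max|\mathrm{Im}\,\sigma(L)|$. For spaces as in Definition 3, Theorem 2 therefore contains the sufficiency parts of both theorems of [1].

### B. Optimality of the growth condition

**Proposition 2 (Aliasing with empty spectra).** Let $T>0$, and let $\Theta:[0,\infty)\to[0,\infty)$ satisfy $\Theta(\xi)/\xi\to\infty$. There are two different systems with the same sampled flow and a common valid observable space, such that both generators have empty spectrum and both resolvents are bounded by $3e^{\Theta(|z|)}$ on $\mathbb C$.

*Proof.* We may assume $\Theta(0)=0$. On $\mathcal M=(0,\infty)$, take
$$f=1,\qquad\hat f(x)=\big(1+\tfrac12\sin\omega x\big)^{-1}.$$
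Since $\int_x^{x+T}dy/\hat f(y)=T$, both sampled flows are $x\mapsto x+T$. Both flows move to the right with speed at least $2/3$. Their spatial derivatives are at most $3$, because $D\hat S^t(x)=\hat f(\hat S^t(x))/\hat f(x)$.

Put
$$E(x)=\sup_{\xi\ge0}\big\{\tfrac32(\xi+1)x-\Theta(\xi)\big\}.$$
This function is finite, convex and increasing, with $E(0)=0$. Hence $E(x+y)\ge E(x)+E(y)$ for $x,y\ge0$.

Let $\mathcal F$ consist of the $\phi\in C^1[0,\infty)$ for which $e^{E}(|\phi|+|\phi'|)$ tends to zero at infinity, normed by the supremum of this expression. It contains the compactly supported $C^1$ functions as a dense subspace, so it is valid. Both semigroups have norm at most
$$3e^{-E(2t/3)}\le3e^{\Theta(\xi)-(\xi+1)t}\qquad\text{for every }\xi\ge0.$$
They are strongly continuous on the dense subspace, and hence on $\mathcal F$. Taking $\xi=|z|$ shows that the Laplace integral for each resolvent converges for every $z$, with norm at most $3e^{\Theta(|z|)}$. ∎

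## VI. Sampling Theorem for Systems with a Stable Equilibrium

We now take $\hat{\mathcal F}=C^r(\overline{\mathcal M})$, so that the candidates need not share any eigenfunction with $f$.

**Assumption 2.** The set $\mathcal M$ is bounded and convex with smooth boundary. The field $f$ is $C^\infty$ near $\overline{\mathcal M}$ and points strictly inward on the boundary. Every trajectory in $\overline{\mathcal M}$ tends to an equilibrium $x^*$ whose eigenvalues $\lambda_1,\dots,\lambda_n$ have negative real parts.

Put $\mu=\min_j|\mathrm{Re}\,\lambda_j|$ and $\nu=\max_j|\mathrm{Re}\,\lambda_j|/\mu$, and fix an integer $r>\nu$.

Suppose $\hat f\in C^r(\overline{\mathcal M})$ has the same sampled flow as $f$. Then $\hat S^t(x^*)$ is a fixed point of $\Phi$, so it equals $x^*$. It follows that $x^*$ attracts $\overline{\mathcal M}$ under $\hat f$ and that $e^{TD\hat f(x^*)}=e^{TDf(x^*)}$. In particular, the eigenvalues $\hat\lambda_j$ of $D\hat f(x^*)$ have the same real parts as the $\lambda_j$.

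### A. Spectrum on smooth observables

The next lemma is of a standard kind; compare [9] and [14].

**Lemma 4 (Spectrum on $C^r$).** Under Assumption 2, the following hold.

1. For $\hat f$ as above, including $\hat f=f$, every spectral point of $\hat L$ on $C^r(\overline{\mathcal M})$ with real part greater than $-r\mu$ has the form $k\cdot\hat\lambda$.
2. The system $f$ has a finite-dimensional valid observable space in $C^r(\overline{\mathcal M})$ with spectrum $\{\lambda_1,\dots,\lambda_n\}$.
3. If $k\cdot\lambda-\lambda_j=i\xi$ with $\xi$ real, there is a nonzero complex $C^r$ vector field $v$ with $(DS^t)^{-1}v\circ S^t=e^{i\xi t}v$ for $t\ge0$.

*Proof.* Let $0<\mu'<\mu$. Uniformly on $\overline{\mathcal M}$, the map $\hat S^t-x^*$ and its derivatives up to order $r$ are $O(e^{-\mu't})$. For orders zero and one this follows from exponential stability. Each higher derivative solves the variational equation with a forcing term made of products of at least two lower derivatives, so the bound follows by induction.

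Let $N\subset C^r$ be the invariant subspace of functions whose $r$-jet vanishes at $x^*$. For $\phi\in N$ and $l\le r$,
$$|D^l\phi(y)|\le C\|\phi\|_{C^r}|y-x^*|^{r-l}.$$
In the chain rule, $D^l\phi$ is multiplied by $l$ derivatives of $\hat S^t$. Hence $\|\hat U^t|_N\|=O(e^{-r\mu't})$, and $z-\hat L$ is invertible on $N$ for $\mathrm{Re}\,z>-r\mu$.

In this half-plane, $\hat L$ therefore has the same spectrum as its action on the finite-dimensional jet space $C^r/N$, and the quotient map identifies the generalized eigenspaces. The action on jets is block triangular by degree, with eigenvalues $k\cdot\hat\lambda$, $|k|\le r$. This proves 1.

For 2, take $\hat f=f$ and sum the generalized eigenspaces of the $\lambda_j$. The map that sends a jet to its gradient at $x^*$ is onto and intertwines the generator with $Df(x^*)^\top$. The gradients of the chosen space thus span $\mathbb C^n$ at $x^*$, and hence near $x^*$. They span everywhere, because the space is invariant, $DS^t$ is invertible, and all trajectories approach $x^*$.

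For 3, apply the same argument to $P^tv=(DS^t)^{-1}v\circ S^t$. The matrix $J=(DS^t)^{-1}$ solves $\dot J=-J\,Df(S^t)$, and the spatial derivatives of $Df(S^t)$ decay exponentially. So $J$ and its spatial derivatives are $O(e^{(\nu\mu+\epsilon)t})$ for every $\epsilon>0$. Since $r>\nu$, $P^t$ decays exponentially on fields with zero $r$-jet. On jets, its generator $v\mapsto[f,v]$ has the eigenvalues $k\cdot\lambda-\lambda_j$, $|k|\le r$. A purely imaginary number of this form has $|k|\le\nu<r$, so it is an eigenvalue on $C^r$ fields. ∎

### B. Main theorem

**Theorem 3 (The exact critical sampling period).** Let Assumption 2 hold, and let $r>\nu$.

**(a)** The system $f$ has an alias in $C^r(\overline{\mathcal M})$ with the same eigenvalues at $x^*$ if and only if
$$k\cdot\lambda-\lambda_j=im\omega\quad\text{for some }k,\ j\text{ and some integer }m\ne0.\tag{9}$$

**(b)** For the aliasing space of all systems in $C^r(\overline{\mathcal M})$ with $\max_j|\mathrm{Im}\,\hat\lambda_j|\le\max_j|\mathrm{Im}\,\lambda_j|$,
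$$\boxed{\,T_\gamma=\frac{2\pi}{\omega^*},\qquad\omega^*=\max\{\xi\in\mathbb R:\ i\xi=k\cdot\lambda-\lambda_j\text{ for some }k,j\}\,}$$
where $T_\gamma=\infty$ if $\omega^*=0$.

*Proof. Necessity in (a).* Apply Proposition 1 with $\mathcal F$ from Lemma 4(2) and $\hat{\mathcal F}=C^r(\overline{\mathcal M})$. Some $\lambda_j+im\omega$ with $m\ne0$ lies in $\sigma(\hat L)$. Its real part exceeds $-r\mu$, so Lemma 4(1) gives (9).

*Sufficiency in (a).* Assumption 2 also holds on a slight dilation of $\mathcal M$ about $x^*$. Apply Lemma 4(3) there, with $r+1$ in place of $r$ and $\xi=m\omega$. The real field $w=\mathrm{Re}\,v$ satisfies $DS^Tw=w\circ S^T$, and
$$[f,w]=-\xi\,\mathrm{Im}\,v,\qquad[f,\mathrm{Im}\,v]=\xi w.$$
If $[f,w]$ vanished on $\mathcal M$, then $v$ would vanish on $\mathcal M$, and hence everywhere by its eigenvalue equation. So $[f,w]\not\equiv0$ on $\mathcal M$.

For small $\epsilon$, the flow $H^\epsilon$ of $w$ is defined near $\overline{\mathcal M}$ and commutes with $S^T$. Put
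$$\hat f_\epsilon=(DH^\epsilon)^{-1}f\circ H^\epsilon.$$
This field is $C^r$ and points inward. Its flow satisfies $H^\epsilon\circ\hat S^t=S^t\circ H^\epsilon$, so $\hat S^T=S^T$. The map $H^\epsilon$ fixes $x^*$, so the eigenvalues are unchanged. Finally, $\partial_\epsilon\hat f_\epsilon|_{\epsilon=0}=[w,f]\not\equiv0$, so $\hat f_\epsilon\ne f$ for small $\epsilon\ne0$.

*Part (b).* Only indices with $|k|\le\nu$ contribute to $\omega^*$, so the maximum exists. The differences $\bar\lambda_j-\lambda_j$ show that $\omega^*\ge2\max_j|\mathrm{Im}\,\lambda_j|$.

Let $T<2\pi/\omega^*$, and suppose the aliasing space contains an alias. The eigenvalues of both linearizations lie in $|\mathrm{Im}\,z|<\pi/T$, where $e^{Tz}$ is injective, so they coincide. Since $\omega>\omega^*$, condition (9) fails, contradicting (a). If $\omega^*>0$, then (9) holds at $T=2\pi/\omega^*$, and (a) provides an alias. ∎

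**Remark 3 (Weak resonances and regularity).** For $|k|\ge2$, condition (9) is the weak resonance condition of [7], [8]. It appears here as a special case of Proposition 1.

Some lower bound on $r$ is needed. If $1\le r<\nu$, the system $\dot x_1=-x_1$, $\dot x_2=-\nu x_2$ has a $C^r$ alias at every period. It is obtained by adding a small multiple of $|x_1|^\nu\sin(\omega\log|x_1|)$ to the second equation.

### C. Critical sampling period for the motivating example

For (1), the largest imaginary difference is $q(-1+i)-(-q)=iq$. Theorem 3 gives $T_\gamma=2\pi/q$ for candidates of class $C^{q+1}$. The alias found in Section II therefore occurs exactly at the critical period.

## VII. Examples

We revisit, analytically, four systems simulated in [1]. In each case the generator is unbounded on the space used.

*a) The growing rotation $\dot\zeta=(0.1-3i)\zeta$.* Let $\mathcal F$ be the direct sum of the linear functions and $C_0(\mathbb R^2)$. It is an observable space for every field $Bx+u(x)$, where $u$ is $C^1$, has bounded Jacobian and vanishes at infinity. The flow acts on $C_0$ as a group of isometries, so the spectrum lies in $i\mathbb R\cup\sigma(B)$. Since $\chi=0.1$, the imaginary axis is not dominant. Theorem 1, case (B), excludes aliases with $\max|\mathrm{Im}\,\sigma(B)|\le3$ when $T<\pi/3$.

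*b) The nonhyperbolic equilibrium $\dot\zeta=(3i-|\zeta|^2)\zeta$ on $|\zeta|<1$.* Put $u=|\zeta|^{-2}$. Let $\mathcal F$ consist of the functions $\zeta p_+(u)+\bar\zeta p_-(u)$, where $p_\pm$ are holomorphic on $\mathrm{Re}\,u>1$ and continuous up to the boundary and at infinity. Use the supremum norms of $p_\pm$. The flow acts by
$$p_\pm(u)\mapsto e^{\pm3it}\sqrt{\frac u{u+2t}}\;p_\pm(u+2t).$$
Without the factor $e^{\pm3it}$, this semigroup is holomorphic and bounded on every sector $|\arg t|\le\theta<\pi/2$. Hence $\sigma(L)\subset\pm3i+(-\infty,0]$. Theorem 1 excludes aliases of bandwidth at most $3$ on $\mathcal F$ when $T<\pi/3$.

*c) The limit cycle $\dot\rho=\rho-\rho^3$, $\dot\theta=-3$ on $1/2<\rho<2$.* Let $\mathcal F$ consist of the functions $p_+(\rho)e^{i\theta}+p_-(\rho)e^{-i\theta}$ with $p_\pm\in C^2[1/2,2]$. This space is invariant for every rotationally symmetric system that is $C^2$ on the closed annulus. Here $\chi=-2$, and Lemma 4 applied to the radial equation gives $\sigma_d(L)=\{\pm3i,-2\pm3i\}$. Again no alias of bandwidth at most $3$ exists when $T<\pi/3$.

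In a)–c), reversing the rotation gives an alias at $T=\pi/3$, so $T_\gamma=\pi/3$ exactly.

*d) The nonpolynomial system*
$$\dot x_1=-x_1+\frac{4x_2}{1+x_2^2},\qquad\dot x_2=-x_2-\frac{4x_1}{1+x_2^2}.$$
Since $x\cdot f(x)=-|x|^2$, Assumption 2 holds on every disc centered at the origin. The eigenvalues are $-1\pm4i$, so $\nu=1$ and $\omega^*=8$. Theorem 3 gives $T_\gamma=\pi/4$ among all $C^2$ candidates whose linearization has frequency at most $4$.

## VIII. Conclusion

For systems with bounded trajectories, and for Lipschitz systems whose coordinates are observables, the sampling bound of [1] holds without a bounded generator. Only the spectrum at or to the right of the lowest Lyapunov exponent enters the bound. For arbitrary trajectories, exponential resolvent growth is sufficient, and no faster growth bound is. These results allow spaces of observables that are fixed before the system is known, and they give the exact critical period under Assumption 2.

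The results assume that the sampled flow is known exactly. The criterion also gives no information when the dominant spectra overlap after a shift by a nonzero multiple of $i\omega$, as happens when both contain the imaginary axis.
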